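\documentclass[10pt]{article}

\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{Theorem}{Theorem}\newtheorem{Lemma}{Lemma}\newtheorem{Proposition}{Proposition}\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}\newtheorem{Definition}{Definition}\newtheorem{Remark}{Remark}\newtheorem{Case}{Case}
\newcommand{\tO}{\widetilde O}\newcommand{\hn}{\widehat n}\newcommand{\ii}{\mathbf i}\newcommand{\ee}{{\rm e}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Nearly linear time solution of non-Hermitian band multilevel block Toeplitz systems with condition number at most quadratic in the side length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of solving a linear system whose matrix is the $k$-level block Toeplitz matrix $T_n(f)$, where $k\ge2$ is fixed and $f$ is a matrix-valued trigonometric polynomial. We assume neither symmetry nor sectoriality, and we impose no condition on the zeros of $\det f$. Let $n_1\le\dots\le n_k$, let $\hn:=n_1\cdots n_k$, and let $\kappa$ be a given upper bound for $\|f\|_{L^\infty}\|T_n^{-1}(f)\|$. We prove that relative accuracy $\epsilon$ is reached with $\hn+\kappa\hn/(n_1n_2)$ expected bit operations by a randomized algorithm, and with $(\hn/n_1)^2$ bit operations by a deterministic one. Both bounds omit a factor which is polynomial in the degree of $f$, the block size and $\log(\hn\kappa/\epsilon)$. Hence the cost is nearly linear for any fixed number of levels when $\kappa=O(n_1n_2)$, which on a cube is the typical conditioning of second order problems. For two levels of comparable sizes, it is nearly linear for every polynomially bounded $\kappa$. The proof reduces the system to a sparse one whose order is essentially the size of the boundary of the grid. In the last part we treat analytic symbols, and we obtain band preconditioned iterations of nearly linear total cost for a class of bounded sectorial symbols with zeros. The results are asymptotic, and the logarithmic factors are not optimized.
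\end{abstract}

\section{Introduction}\label{intro}

Write $\mathcal M_s$ for the complex $s\times s$ matrices and $I_k:=(-\pi,\pi)^k$. A bounded measurable symbol $f:I_k\to\mathcal M_s$, always extended by periodicity, has Fourier coefficients
$$\widehat f_h:=\frac1{(2\pi)^k}\int_{I_k}f(x)\ee^{-\ii\langle h,x\rangle}dx,\qquad h\in\mathbb Z^k.$$
For $n\in\mathbb N^k$, consider the grid $\Lambda:=\prod_{l=1}^k\{1,\dots,n_l\}$, which has $\hn:=n_1\cdots n_k$ points. The $k$-level block Toeplitz matrix generated by $f$ is
\begin{equation}\label{toep}
T_n(f):=[\widehat f_{t-t'}]_{t,t'\in\Lambda}=\sum_h J_{n_1}^{(h_1)}\otimes\cdots\otimes J_{n_k}^{(h_k)}\otimes\widehat f_h,
\end{equation}
where $J_\nu^{(h)}$ is the $\nu\times\nu$ matrix with ones in the positions $t-t'=h$ and zeros elsewhere. We speak of a band matrix when $f$ is a trigonometric polynomial.

Our problem is to solve $T_n(f)u=b$ at a cost close to that of one matrix-vector product, when $k\ge2$ and the matrix is non-Hermitian and ill-conditioned. Preconditioners from matrix algebras cannot be optimal in general \cite{NSV}. For this reason Donatelli, Garoni, Mazza, Serra-Capizzano and Sesana \cite{DGMSS}, following \cite{Chan,HST}, use a band preconditioner $T_n(g)$. They find the spectral distribution of $T_n^{-1}(g)T_n(f)$ under conditions on the essential numerical range of $g$ and on the essential range of $g^{-1}f$. Their experiments suggest that the approach also works when $g$ has zeros. To obtain a fast method, however, one must still solve the systems with $T_n(g)$, which is itself multilevel, non-Hermitian and ill-conditioned. In \cite[Example 1]{DGMSS} this is done at linear cost in the triangular case and in the case $k=1$. The two-level experiments of that paper also contain a hint: only $O(\sqrt{\hn})$ eigenvalues are outliers, so the hard part of the problem might have the size of the boundary of $\Lambda$.

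To describe the known results, take a cube of side $\nu$, fix the bandwidth and the block size, and ignore logarithms. Multigrid methods \cite{DFFSS} and preconditioners for symmetrized systems \cite{Pestana,HLSKS} have been analyzed under structural assumptions on the symbol. For a general symbol, conjugate gradients on the normal equations cost $\kappa\nu^k$, where $\kappa$ is the condition number. Nested dissection \cite{LRT} takes $\nu^{\omega(k-1)}$ arithmetic operations, where $\omega$ is the exponent of matrix multiplication. Capacitance matrix methods \cite{BDGG} lead to a dense system of order $\nu^{k-1}$. The two-level band case is studied in \cite{BM} and in the note \cite{CR}, which reports a direct method with $O(\hn\log^2\hn)$ arithmetic operations. Such a count does not bound the required precision. In terms of bit operations, the general sparse solver of Kelner \cite{Kelner}, which improves on \cite{PV,Nie}, costs $\nu^{2k}$. Finally, Ahmad et al.\ \cite{Ahmad} perform $m$ steps of a stencil with non-periodic boundary conditions at cost $\nu^k+m\nu^{k-1}$. Even at this rate, an iteration with $\kappa$ steps would be nearly linear only up to $\kappa\approx\nu$.

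With the same conventions, and for a given bound $\kappa$, our results are the following.
\begin{itemize}
\item Every invertible band system reduces, in nearly linear time, to a \emph{sparse} positive definite system of order $\nu^{k-1}$ (Proposition \ref{reduction}).
\item Every invertible band system can be solved to high accuracy with
$$\nu^k+\nu^{k-2}\min(\kappa,\nu^k)$$
expected bit operations (Theorem \ref{main}). This is the main result. The cost is nearly linear for all $k\ge2$ if $\kappa=O(\nu^2)$, and for all polynomially bounded $\kappa$ if $k=2$.
\item Suppose that $f$ is merely bounded, with $\re f\ge qI$ and $\|f-g_0\|\le C_0q$ for some trigonometric polynomials $g_0$ and $q\ge0$, $q\not\equiv0$. Then an explicit band preconditioner gives a convergence rate independent of $n$. The total cost is nearly linear if $k=2$, or if the zeros of $q$ have order two (Theorem \ref{prec}).
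\end{itemize}

Several tools come from elsewhere. Our wave packets form a windowed Fourier frame as in \cite{DGM}. The use of Gevrey windows on a dyadic decomposition of a cube follows work on time-frequency limiting operators \cite{IM}. The idea of treating separately the frequencies near the zeros of the symbol is familiar from wave-ray multigrid \cite{BL}. The iteration is the accelerated coordinate descent of \cite{AQRY,NS}, implemented as in \cite{LS}, and the deterministic bound combines our reduction with the result of \cite{Kelner}. What we add is a reduction which is uniform over all symbols, and a splitting of the reduced problem on which the iteration costs only $\kappa\nu^{k-2}$.

Section \ref{loc} locates the unknown part of the solution in space and frequency. Section \ref{compl} states and proves Theorem \ref{main}. Section \ref{appl} deals with symbols that are not polynomials, and with some examples.

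We end with notation. The number $k\ge2$ is fixed, and $n_1\le\dots\le n_k$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_A^2:=v^*Av$ and $\re X:=(X+X^*)/2$. Distances between frequencies are taken modulo $2\pi$. Vectors on $\Lambda$ are extended by zero to $\mathbb Z^k$, and $P$ is the projection onto such vectors. We set
$$(S^hv)(t):=v(t-h),\qquad L(f):=\sum_h\widehat f_hS^h,\qquad \mathcal Fv(x):=\sum_tv(t)\ee^{\ii\langle t,x\rangle}.$$
Thus $T_n(f)=PL(f)P$ and $\mathcal F(L(f)v)=f\,\mathcal Fv$. The interior of depth $m$ is
$$\Lambda_m:=\{t\in\Lambda:\ \min(t_l,n_l+1-t_l)>m\ \text{ for all }l\}.$$
If $r\ge1$ bounds the degree of $f$ in each variable and $\epsilon$ is the tolerance, then $\tO(X)$ denotes a quantity bounded by
$$C\big(r+s+\log(\hn\kappa/\epsilon)\big)^C X,$$
with $C$ depending only on $k$. In particular, $f$ may depend on $n$. Algorithms have random access memory and may read each input number to the precision they need.

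\section{Localization results for the solution}\label{loc}

In this section $f$ is a trigonometric polynomial of degree at most $r$ in each variable, with $\|f\|_{L^\infty}\le1$. We put
$$T:=T_n(f),\qquad A:=T^*T+\eta^2I,\qquad a:=f^*f+\eta^2I,\qquad \delta:=\frac{\epsilon^2\eta^6}{400\cdot4^k\,\hn},$$
where $0<\epsilon\le1/2$, $0<\eta\le1$ and $\log(1/\eta)=\tO(1)$. The eigenvalues of $A$ and of $a(x)$ lie in $[\eta^2,2]$. We shall expand the solution of $Au=c$ in a frame, and show that all but $\tO(\hn/n_1)$ of its coefficients are given by a circulant system.

Let $E(y):=\ee^{-1/y}$ for $y>0$ and $E(y):=0$ otherwise, and set
$$\vartheta(y):=\frac{E(y-1)}{E(y-1)+E(2-y)},\qquad \rho:=\sin\frac{\pi\vartheta}2,\qquad\rho_*:=\cos\frac{\pi\vartheta}2.$$
Then $\rho=0$ on $(-\infty,1]$, $\rho=1$ on $[2,\infty)$, and $\rho_*(3-y)=\rho(y)$. Both $\rho$ and $\rho_*$ belong to the Gevrey class of order 2, that is, their $m$-th derivatives are bounded by $C^{m+1}m!^2$.

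\begin{Definition}
Given $\nu\in\mathbb N$, a \emph{scale} is a number $\ell\in\{1,2,4,\dots\}$ with $\ell\le2\nu$. The two \emph{windows} of scale $\ell$ are
$$\gamma_\ell^-(t):=\rho\Big(\frac{2t}\ell\Big)\rho_*\Big(\frac t\ell\Big)\rho_*\Big(\frac{3t}{\nu+1}\Big),\qquad\gamma_\ell^+(t):=\gamma_\ell^-(\nu+1-t).$$
A window $\gamma$ of scale $\ell$ and one of the $2\ell$ frequencies $\xi\in\frac\pi\ell\mathbb Z/2\pi\mathbb Z$ label the \emph{univariate packet}
$$\phi(t):=(2\ell)^{-1/2}\gamma(t)\ee^{-\ii\xi t},\qquad t=1,\dots,\nu.$$
A \emph{packet} on $\Lambda$ is a tensor product $\phi=\phi_1\otimes\dots\otimes\phi_k$ of univariate packets, with $\nu=n_l$ in direction $l$. Its scales and frequencies are denoted by $\ell_l$ and $\xi_l$. Packets with different labels are regarded as distinct. Finally, $\Phi$ is the matrix with block columns $\phi\otimes I$, where $I\in\mathcal M_s$.
\end{Definition}

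A window of scale $\ell$ vanishes outside an open interval of length less than $2\ell$, on which
\begin{equation}\label{supp}
\ell/6<\min(t,\nu+1-t)<2\ell.
\end{equation}
Its $m$-th derivative is bounded by $C^{m+1}m!^2\ell^{-m}$. Let $\chi$ be a window of scale $\ell$, or a product of translates of two windows whose smaller scale is $\ell$. Then, with absolute constants $C,c_0>0$,
\begin{equation}\label{decay}
|\mathcal F\chi(x)|\le C\ell\exp\big(-c_0\sqrt{\ell|x|}\big),\qquad|x|\le\pi.
\end{equation}
Indeed, $m$ integrations by parts bound the Fourier integral of $\chi$ by $\ell C^{m+1}m!^2(\ell|x|)^{-m}$. One takes for $m$ the integer part of a small multiple of $\sqrt{\ell|x|}$, and applies Poisson summation.

Since $\rho^2(2y)\rho_*^2(y)=\rho^2(2y)-\rho^2(y)$, the squares of the windows telescope. For every scale $\lambda$ and $t=1,\dots,\nu$,
\begin{equation}\label{beta}
\sum_{\ell\le\lambda}\sum_\pm\gamma_\ell^\pm(t)^2=\beta_\lambda(t):=\rho_*^2\Big(\frac t\lambda\Big)\rho_*^2\Big(\frac{3t}{\nu+1}\Big)+\rho_*^2\Big(\frac{\nu+1-t}\lambda\Big)\rho^2\Big(\frac{3t}{\nu+1}\Big).
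\end{equation}
The largest scale exceeds $\nu$, and for it the sum equals 1. We set $\beta_\lambda:=1$ for $\lambda>2\nu$. In all cases $\beta_\lambda:\mathbb R\to[0,1]$ has Lipschitz constant at most $C/\lambda$.

For a fixed window we have $\sum_\xi\phi\phi^*={\rm diag}(\gamma^2)$, because the support is shorter than $2\ell$. Therefore
$$\Phi\Phi^*=I.$$
There are at most $16^k\hn$ packets, each of norm at most 1, and $\tO(1)$ choices of $k$ windows. Products with $\Phi$ and $\Phi^*$ cost $\tO(\hn)$ by the FFT.

\begin{Lemma}\label{sparse}
There is $K_1=\tO(1)$ with the following property. In $\tO(\hn)$ bit operations one can compute a Hermitian matrix $H$ such that
\begin{equation}\label{H}
\Phi^*A\Phi+\delta I\le H\le\Phi^*A\Phi+3\delta I,
\end{equation}
and whose block in position $(\phi,\phi')$ vanishes unless
\begin{equation}\label{near}
|\xi_l-\xi_l'|\le K_1/\max(\ell_l,\ell_l'),\qquad l=1,\dots,k.
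\end{equation}
In particular $\delta I\le H\le5I$, and $H$ has $\tO(1)$ nonzero entries per row.
\end{Lemma}
\begin{proof}
By \eqref{toep}, $\Phi^*A\Phi$ is a sum of $\tO(1)$ Kronecker products. In each of them the last factor is an $s\times s$ matrix of norm at most 1. The other factors have entries $(J_\nu^{(h)}\phi)^*J_\nu^{(h')}\phi'$, where $|h|,|h'|\le r$ and $\phi,\phi'$ are univariate packets, say of scales $\ell\le\ell'$. These entries have modulus at most 1.

If such an entry is nonzero, \eqref{supp} gives $\ell'<12(\ell+r)\le24r\ell$. If $\ell<6r$, then $\ell'<84r$, and the inequality in \eqref{near} holds as soon as $K_1\ge84\pi r$. If $\ell\ge6r$, the shifts truncate neither packet. Then \eqref{decay} bounds the entry by $C\exp(-c_0\sqrt{K_1/(24r)})$ whenever that inequality fails.

So, for a suitable $K_1=\tO(1)$, we may delete the blocks that violate \eqref{near} and round the others to $\tO(1)$ bits, preserving Hermitian symmetry, with an error of norm at most $\delta$. Adding $2\delta I$ gives $H$. For a given $\phi$, condition \eqref{near} allows $\tO(1)$ frequencies for each choice of the windows of $\phi'$. The univariate entries are obtained by one FFT of length $2\ell'$ for each pair of windows and each pair $h,h'$.
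\end{proof}

Next we single out the packets whose frequency is close to a complex zero of $\det a$, or whose support is close to the boundary. Define the polynomial $p$ by
$$p(\ee^{\ii x_1},\dots,\ee^{\ii x_k})=\ee^{2rs\ii(x_1+\dots+x_k)}\det a(x).$$
It has degree at most $D:=4rs$ in each variable, and $\eta^{2s}\le|p|\le2^s$ on the torus.

\begin{Definition}\label{res}
Let $K>1$. Given a packet $\phi$, put $\zeta:=(\ee^{\ii\xi_1},\dots,\ee^{\ii\xi_k})$, $\mu_l:=\ell_l/(5kK)$ and
$$\Theta(\phi):=\max_{\alpha\in\{0,\dots,D\}^k}\frac{|\partial^\alpha p(\zeta)|}{\mu^\alpha|p(\zeta)|}.$$
Compute $\Theta(\phi)$ with an error smaller than $1/2$. The packet is \emph{regular} if $\min_l\ell_l\ge K$ and the computed value is at most $3/2$. Otherwise it is \emph{resonant}. The set of resonant packets is denoted by $R$.
\end{Definition}

For $K=\tO(1)$, the test costs $\tO(1)$ bit operations per packet. The value of $K$ is fixed by the next lemma.

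\begin{Lemma}\label{regular}
There is $K=\tO(1)$ such that the following holds. If $v$ is supported in $\Lambda$ and $L(a)v=0$ on $\Lambda_{2r}$, then $\|(\Phi^*v)_\phi\|\le\delta\|v\|$ for every regular packet $\phi$.
\end{Lemma}
\begin{proof}
We regard $p$ also as a function of $x$. By the adjugate formula, $pI$ is the product of a trigonometric polynomial of degree at most $D-2r$ with $a$. Hence $L(p)v=0$ on $\Lambda_D$, and $L(p^i)v=0$ on $\Lambda_{iD}$ for all $i\ge1$.

Let $m:=\lceil\log_2(2/\delta)\rceil$ and $\psi:=1-p/p(\zeta)$. Expanding $\psi^m$, we see that $L(\psi^m)v=v$ on $\Lambda_{mD}$. If $K\ge6mD$, this set contains the support of $\phi$, by \eqref{supp}. Parseval's identity then gives
$$\|(\Phi^*v)_\phi\|\le\|\psi^m\mathcal F\phi\|_{L^2}\,\|v\|,$$
where the measure on $I_k$ is normalized.

On the box $|x_l-\xi_l|\le K/\ell_l$, $l=1,\dots,k$, the Taylor expansion of $p$ at $\zeta$ and the bound $\Theta(\phi)\le2$ yield
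$$|\psi|\le2\Big(\exp\Big(\sum_l\mu_lK/\ell_l\Big)-1\Big)=2(\ee^{1/5}-1)<\frac12.$$
Outside the box, $|\psi|\le2(2/\eta^2)^s$, and $|\mathcal F\phi|\le C\sqrt{\hn}\,\ee^{-c_0\sqrt K}$ by \eqref{decay}. Thus
$$\|\psi^m\mathcal F\phi\|_{L^2}\le2^{-m}+C\sqrt{\hn}\,2^m(2/\eta^2)^{sm}\ee^{-c_0\sqrt K},$$
which is at most $\delta$ for a suitable $K=\tO(1)$.
\end{proof}

\begin{Lemma}\label{count}
For each choice of $k$ windows, the number of resonant packets is $\tO(\ell_1\cdots\ell_k/\min_l\ell_l)$. Consequently $|R|=\tO(\hn/n_1)$.
\end{Lemma}
\begin{proof}
The bound is trivial if $\min_l\ell_l<K$. Otherwise a resonant packet has $\Theta(\phi)>1$. Take $\alpha$ of least order for which the quotient in Definition \ref{res} exceeds 1, and take $l$ with $\alpha_l>0$. Write $\partial^\alpha p=\partial_lQ$, where $Q$ is the derivative of $p$ with one differentiation fewer in direction $l$. By minimality,
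$$|\partial_lQ(\zeta)|>\mu_l|Q(\zeta)|.$$
Fix $\alpha$, $l$ and the frequencies other than $\xi_l$. If the inequality holds for some $\xi_l$, then $Q$ is a nonzero polynomial in the remaining variable, with at most $D$ roots $z_i$. Since $Q'/Q=\sum_i(z-z_i)^{-1}$, the point $\zeta_l$ is within distance $D/\mu_l=5kKD/\ell_l$ of a root. Only $O(KD^2)$ roots of unity of order $2\ell_l$ can have this property.

Summing over $\alpha$, $l$ and the other frequencies proves the first claim. The second follows because a product of $k-1$ of the scales is at most $2^{k-1}\hn/n_1$.
\end{proof}

Now let $c$ be any right-hand side and $u:=A^{-1}c$. Pad $c$ with zeros so that each side becomes the next power of two, and extend it periodically. Compute by FFT the periodic solution of the equation with operator $L(a)$, and let $u^{\rm per}$ be its restriction to $\Lambda$. Define
\begin{align*}
Y&:=\{y:\ y_\phi=(\Phi^*u^{\rm per})_\phi\ \text{ for all }\phi\notin R\},\\
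\mathcal E(y)&:=y^*Hy-2\re(y^*\Phi^*c)+\|u\|_A^2.
\end{align*}
The constant term plays no role in the minimization of $\mathcal E$. By \eqref{H},
\begin{equation}\label{energy}
\|\Phi y-u\|_A^2\le\mathcal E(y)\le\|\Phi y-u\|_A^2+3\delta\|y\|^2.
\end{equation}

\begin{Proposition}\label{reduction}
Let $y^\star$ be the element of $Y$ which agrees with $\Phi^*u$ on $R$. Then
\begin{equation}\label{star}
\|y^\star-\Phi^*u\|\le\|c\|,\qquad\mathcal E(y^\star)\le(\epsilon\eta\|c\|/4)^2.
\end{equation}
The minimizer $y$ of $\mathcal E$ on $Y$ satisfies $\|\Phi y-u\|\le\epsilon\|c\|/4$. It is determined by the system
\begin{equation}\label{reduced}
H_{RR}\,y_R=(\Phi^*c)_R-H_{RR^c}(\Phi^*u^{\rm per})_{R^c},
\end{equation}
whose matrix has order $\tO(\hn/n_1)$, has $\tO(1)$ nonzero entries per row, and has its eigenvalues in $[\delta,5]$. The system is assembled in $\tO(\hn)$ operations.
\end{Proposition}
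\begin{proof}
On $\Lambda_{2r}$ we have $L(a)u=Au=c=L(a)u^{\rm per}$. Moreover $u$ and $u^{\rm per}$ have norm at most $\eta^{-2}\|c\|$. Lemma \ref{regular}, applied to their difference, gives $\|y^\star-\Phi^*u\|\le\delta'\|c\|$, where
$$\delta':=2\cdot4^k\sqrt{\hn}\,\delta\eta^{-2}\le\epsilon^2\eta^4/200.$$
Since $\Phi\Phi^*=I$, \eqref{energy} gives $\mathcal E(y^\star)\le(2\delta'^2+12\delta\eta^{-4})\|c\|^2$, and \eqref{star} follows. For the minimizer we have $\eta^2\|\Phi y-u\|^2\le\mathcal E(y)\le\mathcal E(y^\star)$. The remaining statements come from Lemmas \ref{sparse} and \ref{count}.
\end{proof}

\section{Complexity results for $T_n(f)u=b$}\label{compl}

We state the main result so that it covers both linear systems and Tikhonov regularization.

\begin{Theorem}\label{main}
Fix $k\ge2$. Let $f:I_k\to\mathcal M_s$ be a trigonometric polynomial of degree at most $r$ in each variable, with $\|f\|_{L^\infty}\le1$. Let $n_1\le\dots\le n_k$ and $T:=T_n(f)$. Suppose that $\eta\in[0,1]$ and $\kappa\ge1$ are given, with
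$$T^*T+\eta^2I\ge\kappa^{-2}I.$$
For $\|b\|\le1$, let $u$ minimize $\|Tu-b\|^2+\eta^2\|u\|^2$. Then, for $0<\epsilon\le1/2$, a vector $\widetilde u$ with $\|\widetilde u-u\|\le\epsilon$ can be computed
\begin{itemize}
\item[\rm(i)] by a randomized algorithm, whose output is always correct, with an expected number of bit operations
$$\tO\Big(\hn+\frac{\kappa\,\hn}{n_1n_2}\Big);$$
\item[\rm(ii)] by a deterministic algorithm, with $\tO\big((\hn/n_1)^2\big)$ bit operations.
\end{itemize}
\end{Theorem}

For $\eta=0$, the hypothesis is $\|T^{-1}\|\le\kappa$ and $u=T^{-1}b$. If moreover $\|b\|=1$, then $\|u\|\ge1$, so $\epsilon$ also bounds the relative error.

We may assume that $\eta^2\ge\epsilon/(2\kappa^4)$. Indeed, by the resolvent identity, raising $\eta^2$ to this value changes $u$ by at most $\epsilon/2$, and we can then halve the tolerance. So we are in the setting of Section \ref{loc}, with $c=T^*b$ and $A\ge\kappa^{-2}I$.

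The proof needs four auxiliary results. The first one is a special case of the bound of Kelner \cite{Kelner}. We include a short proof by Dixon's lifting \cite{Dixon}, and claim no novelty for it.

\begin{Lemma}\label{lifting}
Let $M$ be Hermitian of order $m=\tO(\hn)$, with $\tO(1)$ nonzero entries per row and $\delta I\le M\le5I$. If $\|d\|\le2^{\tO(1)}$, then $M^{-1}d$ can be computed deterministically within $\epsilon/4$ in $\tO(m^2)$ bit operations.
\end{Lemma}
\begin{proof}
By separating real and imaginary parts, we may assume that the data are real. Let $Q$ be a power of two. Round $QM$ and $Q^2d$ to integer arrays $M_0$ and $d_0$, and put $M_1:=I+QM_0$. Since $\|Q^{-2}M_1-M\|\le(m+1)/Q$, some $Q=2^{\tO(1)}$ makes $y:=M_1^{-1}d_0$ differ from $M^{-1}d$ by at most $\epsilon/8$.

As $M_1\equiv I\pmod Q$, the recursion
$$y_i:=d_i\bmod Q,\qquad d_{i+1}:=(d_i-M_1y_i)/Q,\qquad i=0,1,\dots,$$
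produces integer vectors. Their entries have $\tO(1)$ bits, because $\|d_{i+1}\|\le\|d_i\|/Q+\sqrt m\,\|M_1\|$. After $J$ steps, $M_1\sum_{i<J}Q^iy_i\equiv d_0\pmod{Q^J}$.

By Cramer's rule and Hadamard's inequality, the entries of $y$ are fractions of $\tO(m)$ bits with odd denominators. For a suitable $J=\tO(m)$, each of them is recovered from its residue modulo $Q^J$ by rational reconstruction, in $\tO(m)$ bit operations \cite{WP}. Each step of the recursion also costs $\tO(m)$.
\end{proof}

For part (i) we group the packets into blocks, which will be updated at different rates.

\begin{Definition}
The \emph{direction} of a packet is the first index $j$ at which $\ell_j$ is minimal. Two packets belong to the same \emph{fiber} if they have the same direction $j$ and the same factors $\phi_l$ for all $l\ne j$. For a fiber $B$, set
$$\tau_B:=\min_{l\ne j}\ell_l,\qquad w_B:=\lceil\kappa/\tau_B\rceil,\qquad\Pi_B:=\sum_{\phi\in B}\phi\phi^*\otimes I,\qquad B':=B\cap R.$$
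\end{Definition}

Thus $\tau_B$ is the second smallest scale of every packet in $B$. By Lemma \ref{count}, for given windows the number of resonant packets, divided by $\tau_B$, is at most $\tO(1)$ times a product of $k-2$ scales. Therefore
\begin{equation}\label{cost}
\sum_Bw_B|B'|=\tO\Big(\frac{\hn}{n_1}+\frac{\kappa\,\hn}{n_1n_2}\Big).
\end{equation}

The next estimate is the central one. A single packet may be very thin, so that $\phi\phi^*$ is far from commuting with $T$. In the sum over a fiber the thin windows telescope, and only the scale $\tau_B$ remains.

\begin{Proposition}\label{split}
For every vector $u$,
$$\sum_Bw_B^{-2}\|\Pi_Bu\|_A^2\le\tO(1)\,\|u\|_A^2.$$
\end{Proposition}
\begin{proof}
Fix a direction $j$ and windows $\gamma_l$, $l\ne j$. There are $\tO(1)$ such choices, so it suffices to treat one. The corresponding fibers, if any, have a common value $\tau$ of $\tau_B$. They are indexed by the $N:=\prod_{l\ne j}2\ell_l$ choices of $\xi=(\xi_l)_{l\ne j}$, and we put $\xi_j:=0$. In each fiber, the $j$-th factor runs over all univariate packets of scale at most $\lambda$, for a common $\lambda\in\{\tau/2,\tau\}$.

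For bounded functions $U,V$ on $\mathbb Z^k$, define
$$(\Pi_\xi[U,V]u)(t):=\frac1N\,U(t)\sum_{t':\,t_j'=t_j}\ee^{-\ii\langle\xi,t-t'\rangle}V(t')u(t').$$
Suppose that, in each direction $l\ne j$, each of $U,V$ is supported in at most $2\ell_l(1+r)$ consecutive integers. Then
\begin{equation}\label{bessel}
\sum_\xi\|\Pi_\xi[U,V]u\|^2\le(1+r)^{2k-2}\|U\|_\infty^2\|V\|_\infty^2\|u\|^2.
\end{equation}
To see this, fix $t_j$. On that slice, $\sum_t|U(t)|^2\le N(1+r)^{k-1}\|U\|_\infty^2$. The sums $\sum_{t'}\ee^{\ii\langle\xi,t'\rangle}V(t')u(t')$ form the discrete Fourier transform of the periodization of $Vu$ with periods $2\ell_l$. Each residue class contains at most $(1+r)^{k-1}$ points of the support. So the squared norms of these sums add up to at most $N(1+r)^{k-1}\|V\|_\infty^2$ times the squared norm of $u$ on the slice. This proves \eqref{bessel}.

Now take $V(t):=\prod_{l\ne j}\gamma_l(t_l)$ and $U(t):=\beta_\lambda(t_j)V(t)$. The operator $\Pi_\xi:=\Pi_\xi[U,V]$ commutes with $P$ and with the constant matrices $\widehat f_h$. By \eqref{beta}, its restriction to $\Lambda$ is $\Pi_B$. For $\max_l|h_l|\le r$,
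$$S^h\Pi_\xi-\Pi_\xi S^h=\big(\Pi_\xi[S^hU-U,\,S^hV]+\Pi_\xi[U,\,S^hV-V]\big)S^h.$$
The functions $S^hU-U$ and $S^hV-V$ are bounded by $Cr/\tau$. Since $T=\sum_h\widehat f_hPS^hP$ and $\|\widehat f_h\|\le1$, \eqref{bessel} gives
\begin{equation}\label{comm}
\sum_\xi\|(T\Pi_\xi-\Pi_\xi T)u\|^2\le\tO(\tau^{-2})\|u\|^2.
\end{equation}
Applying \eqref{bessel} also to $Tu$ and to $u$, and using $\|u\|\le\kappa\|u\|_A$, we conclude that
$$\sum_\xi\|\Pi_\xi u\|_A^2\le\tO(1)\big(\|u\|_A^2+\tau^{-2}\|u\|^2\big)\le\tO(1)\lceil\kappa/\tau\rceil^2\|u\|_A^2.\qedhere$$
\end{proof}

A fiber may contain many resonant packets, but the corresponding system is always cheap.

\begin{Lemma}\label{chol}
After a reordering, the Cholesky factorization of $H_{B'B'}$ and the solution of a system with this matrix take $\tO(|B'|)$ arithmetic operations.
\end{Lemma}
\begin{proof}
Let $j$ be the direction of $B$. Attach to each packet of $B'$ the closed arc $|x-\xi_j|\le K_1/\ell_j$ of the circle. Every point lies in $\tO(1)$ arcs. By \eqref{near}, packets joined by a nonzero block have intersecting arcs.

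Place last the arcs that contain $\pi$. The others are intervals in $(-\pi,\pi)$, and we order them by increasing right endpoint. Consider the graph in which two packets are adjacent if their arcs meet, or if one of them is in the last group. The later neighbors of an interval either contain its right endpoint or belong to the last group. Hence they form a clique of size $\tO(1)$. Elimination in this order creates no fill outside the graph, and each pivot costs $\tO(1)$.
\end{proof}

The last ingredient is the iteration of \cite{AQRY,NS}. We give the proof because its one-step inequality is also needed for the rounding errors. Put
$$\|y\|_B^2:=y_B^*H_{BB}y_B,\qquad\|y\|_w^2:=\sum_Bw_B^{-2}\|y\|_B^2,\qquad W:=\sum_{B:\,B'\ne\emptyset}w_B,$$
and $\alpha_i:=i/(2W^2)$, $\sigma_i:=i(i+1)/(4W^2)$. Note that $\sigma_i=\sigma_{i-1}+\alpha_i$ and $\alpha_i^2W^2\le\sigma_i$.

For vectors supported on $R$, consider $F(y):=\frac12y^*Hy-\re(y^*d)$, with gradient $\nabla F(y)=H_{RR}y-d$. Step $i\ge1$ draws independently a fiber with $B'\ne\emptyset$, with probability $w_B/W$, and sets
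\begin{equation}\label{iter}
\begin{aligned}
\overline y_i&:=(\sigma_{i-1}y_{i-1}+\alpha_iz_{i-1})/\sigma_i,&\qquad\Delta_i&:=H_{B'B'}^{-1}(\nabla F(\overline y_i))_{B'},\\
y_i&:=\overline y_i-\Delta_i,&z_i&:=z_{i-1}-\alpha_iWw_B\Delta_i,
\end{aligned}
\end{equation}
where $\Delta_i$ is extended by zero.

\begin{Lemma}\label{acd}
Let $z^\star$ be any vector supported on $R$, and let
$$\Psi_i:=\sigma_i\big(F(y_i)-F(z^\star)\big)+\tfrac12\|z_i-z^\star\|_w^2.$$
For all values of $y_{i-1}$ and $z_{i-1}$, the expectation of $\Psi_i$ over the $i$-th draw is at most $\Psi_{i-1}$.
\end{Lemma}
\begin{proof}
Write $G:=\nabla F(\overline y_i)$. Expanding the squares, we find $F(y_i)=F(\overline y_i)-\frac12\|\Delta_i\|_B^2$ and
$$\tfrac12\|z_i-z^\star\|_w^2=\tfrac12\|z_{i-1}-z^\star\|_w^2+\frac{\alpha_iW}{w_B}\re\big(G_{B'}^*(z^\star-z_{i-1})_{B'}\big)+\frac{\alpha_i^2W^2}2\|\Delta_i\|_B^2.$$
The total coefficient of $\|\Delta_i\|_B^2$ in $\Psi_i$ is nonpositive. The middle term has expectation
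\begin{align*}
\alpha_i\re G^*(z^\star-z_{i-1})&=\alpha_i\re G^*(z^\star-\overline y_i)+\sigma_{i-1}\re G^*(y_{i-1}-\overline y_i)\\
&\le\alpha_iF(z^\star)+\sigma_{i-1}F(y_{i-1})-\sigma_iF(\overline y_i),
\end{align*}
by the definition of $\overline y_i$ and the convexity of $F$. Adding these relations proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For (ii), assemble \eqref{reduced}, solve it by Lemma \ref{lifting}, and return $\Phi y$. Errors in the right-hand side are amplified by at most $1/\delta$, so $\tO(1)$ bits suffice for the assembly and for the final product. The claim follows from Proposition \ref{reduction}, since $\hn\le(\hn/n_1)^2$.

For (i), we describe a procedure, called a sweep, which approximates $u=A^{-1}c$ for an arbitrary $c$. We work first in exact arithmetic. Recall that $\|c\|^2\le2\|u\|_A^2$.

\emph{Starting vector.} Let $y^{\rm in}\in Y$ minimize $\|y\|_B$ for every fiber $B$. These problems are independent, and each requires one solve with $H_{B'B'}$. The total cost is $\tO(\hn)$. The vector $z^\star:=y^\star-y^{\rm in}$ is supported on $R$, and $\|z^\star\|_B\le\|y^\star\|_B$ by orthogonality. By \eqref{H},
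$$\|y^\star\|_B^2\le2\|\Pi_Bu\|_A^2+6\delta\|(\Phi^*u)_B\|^2+10\|(y^\star-\Phi^*u)_B\|^2.$$
We divide by $w_B^2\ge1$ and sum. Proposition \ref{split}, \eqref{star} and $\delta\le\eta^2$ give
$$\|z^\star\|_w^2\le K_2\|u\|_A^2,$$
where $K_2=\tO(1)$ does not depend on $c$. We may take $K_2\ge1$.

\emph{One sweep.} Take $d:=(\Phi^*c-Hy^{\rm in})_R$, so that $\mathcal E(y^{\rm in}+y)-2F(y)$ is constant. Starting from $y_0=z_0=0$, perform $J:=\lceil12W\sqrt{K_2}\rceil$ steps of \eqref{iter}, and return $u':=\Phi(y^{\rm in}+y_J)$. Since $\Psi_0=\frac12\|z^\star\|_w^2$, Lemma \ref{acd}, \eqref{energy} and \eqref{star} imply
\begin{equation}\label{contract}
\mathbb E\|u'-u\|_A^2\le\mathcal E(y^\star)+\frac{4W^2}{J^2}\|z^\star\|_w^2\le\Big(\frac1{32}+\frac1{36}\Big)\|u\|_A^2\le\frac1{16}\|u\|_A^2.
\end{equation}

\emph{Cost of a sweep.} Following \cite{LS}, we store only $z_i$ and $v_i:=\sigma_i(y_i-z_i)$. Then
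$$\overline y_i=z_{i-1}+v_{i-1}/\sigma_i,\qquad v_i=v_{i-1}+\sigma_i(\alpha_iWw_B-1)\Delta_i.$$
A step changes these vectors only on $B'$. By Lemmas \ref{sparse} and \ref{chol} it costs $\tO(|B'|)$. This includes the draw, which is done by binary search in the partial sums of the integers $w_B$. The $J$ steps have expected cost $\tO(JW^{-1}\sum_Bw_B|B'|)$. By \eqref{cost}, a whole sweep has expected cost $\tO(\hn+\kappa\hn/(n_1n_2))$.

\emph{Refinement.} Let now $c=T^*b$. Start from $\widetilde u=0$, and repeatedly add to $\widetilde u$ the output of a sweep applied to the residual $c-A\widetilde u$. By \eqref{contract} and Markov's inequality, $\tO(1)$ sweeps give $\|c-A\widetilde u\|\le\epsilon\eta^2/8$ with probability at least $9/10$.

\emph{Rounding errors.} The draws do not depend on the iterates. Once they are fixed, the exact computation is a product of at most $2^{\tO(1)}$ linear maps acting on the state $(c,\widetilde u,y^{\rm in},d,z,v)$. There is one map for the beginning of each sweep, one for each step, and one for the end of each sweep. These maps consist of FFTs, sparse products, and Cholesky solves with matrices whose eigenvalues lie in $[\delta,5]$. So each has norm at most $2^{\tO(1)}$. On states of norm at most $2^{\tO(1)}$, each can be evaluated with any prescribed error $2^{-\tO(1)}$ using numbers of $\tO(1)$ bits \cite[Chapters 10 and 24]{Higham}.

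We claim that every product of consecutive maps has mean square norm at most $2^{\tO(1)}$. Consider first consecutive steps of one sweep, with $d=0$, and choose $z^\star=0$ in Lemma \ref{acd}. For $i\ge1$, $\Psi_i$ is then a positive definite quadratic form in $(z_i,v_i)$, with eigenvalues between $2^{-\tO(1)}$ and $2^{\tO(1)}$. The lemma bounds the mean square norm of the image of every fixed vector, and summing over a basis bounds the mean square operator norm. A nonzero $d$ adds at each step a term of norm at most $2^{\tO(1)}\|d\|$. This term is propagated by the later steps with $d=0$, which are independent of it. Finally, there are only $\tO(1)$ sweeps, and they use independent draws. This proves the claim.

By Markov's inequality and a union bound, with probability at least $9/10$ all these products have norm at most some $X=2^{\tO(1)}$. On this event the exact states have norm at most $X$. The accumulated error is at most $X$ times the number of maps times the largest local error. Hence $\tO(1)$ bits suffice to avoid overflow and to change the final residual by at most $\epsilon\eta^2/8$.

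At the end we compute $\|c-A\widetilde u\|$ within $\epsilon\eta^2/4$, and accept if the result is at most $\epsilon\eta^2/2$. Acceptance implies $\|\widetilde u-u\|\le\epsilon$. After an overflow or a rejection we start again. Each attempt succeeds with probability at least $4/5$, which proves (i).
\end{proof}

\begin{Remark}
Theorem \ref{main} also holds for local boundary conditions which are constant along each face, edge, and so on. Precisely, let $T=\sum_hD_hPS^hP$, with $\max_l|h_l|\le r$ and $\|T\|\le1$. Assume that $D_h(t)\in\mathcal M_s$ has norm at most 1, depends only on the numbers $\min(t_l,r+1)$ and $\min(n_l+1-t_l,r+1)$, and equals $\widehat f_h$ on $\Lambda_r$.

The form of $T$ was used in three places. In Lemma \ref{sparse}, each shift is now followed by one of at most $2r+1$ coordinate projections, which acts as $0$ or $I$ on the shifted packets of scale $\ell\ge12r$. In Proposition \ref{reduction}, the identity $Au=L(a)u$ on $\Lambda_{2r}$ is unchanged. In Proposition \ref{split}, $D_h$ commutes with $\Pi_B$ when $\tau\ge6r$, while for $\tau<6r$ inequality \eqref{comm} follows directly from \eqref{bessel}.
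\end{Remark}

\section{Some applications}\label{appl}

We first pass to symbols that are not polynomials, and then give three examples. When a symbol is fixed, the constants may depend on it, and its Fourier coefficients are part of the input.

\subsection{Analytic symbols}

\begin{Corollary}
Let $f:\mathbb R^k\to\mathcal M_s$ be a fixed real-analytic $2\pi$-periodic symbol, and let a bound $\kappa\ge\max(1,\|T_n^{-1}(f)\|)$ be given. Then $T_n(f)u=b$ can be solved to relative accuracy $\epsilon$ within the bounds {\rm(i)} and {\rm(ii)} of Theorem \ref{main}, where $\tO$ hides a power of $\log(\hn\kappa/\epsilon)$.
\end{Corollary}
\begin{proof}
Normalize so that $\|f\|_{L^\infty}\le1/2$ and $\|b\|=1$. A Fourier sum $g$ of degree $O(\log(\kappa/\epsilon))$ satisfies $\|f-g\|_{L^\infty}\le\epsilon/(4\kappa^2)$. Then $\|T_n^{-1}(g)\|\le2\kappa$ and $\|T_n^{-1}(g)-T_n^{-1}(f)\|\le\epsilon/2$. Apply Theorem \ref{main} to $g$, with tolerance $\epsilon/2$.
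\end{proof}

\subsection{Band preconditioning of sectorial symbols}

Problems (a) and (b) in \cite[Section 2]{DGMSS} ask when a suitable polynomial symbol for the preconditioner exists, and how to construct it. The next theorem gives a sufficient condition, a formula, and the total cost of the resulting method.

\begin{Theorem}\label{prec}
Let $f:I_k\to\mathcal M_s$ be a fixed bounded measurable symbol. Suppose that we are given a scalar trigonometric polynomial $q\ge0$, $q\not\equiv0$, a matrix-valued trigonometric polynomial $g_0$ and a constant $C_0>0$, such that
\begin{equation}\label{class}
\re f(x)\ge q(x)I,\qquad\|f(x)-g_0(x)\|\le C_0\,q(x)\qquad\text{a.e.}
\end{equation}
Put $g:=g_0+(C_0+C_0^2)qI$ and $\varrho:=\sqrt{1-(1+C_0)^{-2}}<1$.
\begin{itemize}
\item[\rm(i)] For every $n$, the matrix $T_n(g)$ is invertible, and $I-T_n^{-1}(g)T_n(f)$ has norm at most $\varrho$ with respect to the inner product defined by $T_n(\re(g-f))$. In particular, all the eigenvalues $\lambda$ of $T_n^{-1}(g)T_n(f)$ satisfy $|\lambda-1|\le\varrho$.
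\item[\rm(ii)] Let $n_k=O(n_1)$. Assume that $k=2$, or that the Hessian of $q$ is a nonzero matrix at every zero of $q$. Then $T_n(f)u=b$ can be solved to relative accuracy $\epsilon$ with $\hn\log^{O(1)}(\hn/\epsilon)$ expected bit operations.
\end{itemize}
\end{Theorem}
\begin{proof}
(i) Write $g-f=U+\ii V$ with $U,V$ Hermitian. Then
$$C_0^2qI\le U\le(C_0^2+2C_0)qI,\qquad\|V\|\le C_0q.$$
Thus $\re T_n(g)\ge T_n(qI)>0$, and $\|T_n^{-1}(g)\|\le1/\lambda_{\min}(T_n(q))$.

Let $\|\cdot\|_U$ and $\|\cdot\|_q$ be the norms defined by $T_n(U)$ and $T_n(qI)$. If $y=v-T_n^{-1}(g)T_n(f)v$, then $T_n(f)y=T_n(U+\ii V)(v-y)$. We multiply by $y^*$, take real parts, and apply the Cauchy--Schwarz inequality to the Fourier integral containing $V$. This gives
\begin{align*}
\|y\|_q^2&\le\tfrac12\big(\|v\|_U^2-\|y\|_U^2-\|v-y\|_U^2\big)+C_0\|v-y\|_q\|y\|_q\\
&\le\tfrac12\big(\|v\|_U^2-\|y\|_U^2+\|y\|_q^2\big).
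\end{align*}
Hence $\|v\|_U^2\ge\|y\|_U^2+\|y\|_q^2\ge\varrho^{-2}\|y\|_U^2$.

(ii) We bound $\lambda_{\min}(T_n(q))$ from below. For $\mu>0$, let $Z_\mu:=\{x\in I_k:q(x)\le\mu\}$. If $Z_\mu$ carries at most half of $\int_{I_k}|\mathcal Fv|^2$ for every $v$ supported in $\Lambda$, then $\lambda_{\min}(T_n(q))\ge\mu/2$.

As $q$ is a nonzero trigonometric polynomial, the measure of $Z_\mu$ is $O(\mu^\theta)$ for some $\theta>0$. Also $|\mathcal Fv|^2\le\hn\|v\|^2$. So we always have $\lambda_{\min}(T_n(q))\ge\hn^{-O(1)}$.

Under the assumption on the Hessian, at each zero of $q$ some $\partial_l^2q$ is positive, since the Hessian is positive semidefinite there. For small $\mu$, the set $Z_\mu$ is therefore covered by a fixed finite family of boxes, in each of which some $\partial_l^2q$ has a positive lower bound. Inside such a box, every line in direction $l$ meets $Z_\mu$ in a set of length $O(\sqrt\mu)$. On the line, $|\mathcal Fv|^2$ is at most $n_l$ times its mean. So $Z_\mu$ carries a fraction $O(n_k\sqrt\mu)$ of the integral, and $1/\lambda_{\min}(T_n(q))=O(n_k^2)$.

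Thus systems with $T_n(g)$ are solved at nearly linear cost, by Theorem \ref{main}(ii) if $k=2$ and by Theorem \ref{main}(i) under the assumption on the Hessian. Now iterate
$$u\leftarrow u+T_n^{-1}(g)\big(b-T_n(f)u\big),$$
computing the residual by FFT. The norms $\|\cdot\|_U$ and $\|\cdot\|$ agree up to a factor $\hn^{O(1)}$. By (i), it suffices to perform $O(\log(\hn/\epsilon))$ steps, each with an error at most $(\epsilon/\hn)^C\|b\|$ for a large constant $C$.
\end{proof}

For instance, let $Z$ be a nonempty finite subset of the torus. Suppose that $\re f\ge c_1{\rm dist}(x,Z)^{2m}I$ for some $c_1>0$ and $m\in\mathbb N$, and that $f$ is of class $C^{2m}$ near $Z$. Then \eqref{class} holds when $q$ is a small multiple of $\prod_{z\in Z}\big(\sum_l(1-\cos(x_l-z_l))\big)^m$ and $g_0$ interpolates the derivatives of $f$ of order less than $2m$ on $Z$. Away from $Z$, no continuity is needed. Part (ii) covers every $m$ when $k=2$, and $m=1$ for every $k\ge2$.

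\subsection{Examples}

Here $n=(\nu,\dots,\nu)$, and the degree and the block size are fixed.

\begin{Case}
Let $Q$ be a trigonometric polynomial with unitary values, let $\varphi\ge1$ be a scalar trigonometric polynomial, and put
$$f(x):=Q(x)\begin{pmatrix}1-\frac1k\sum_{l=1}^k\ee^{\ii x_l}&0\\0&\varphi(x)\end{pmatrix}Q(x)^*.$$
For $k=2$, this family contains both the symbol and the preconditioner of \cite[Case 6]{DGMSS}, an experiment which the distribution theorem of that paper does not cover. Condition \eqref{class} holds with $g_0=f$ and $q=\frac1{2k}\sum_l(1-\cos x_l)$. So these systems are solved in nearly linear time for every fixed $k\ge2$.
\end{Case}

\begin{Case}
Let $f=f_0+\ii\nu^{-2}I$, where $f_0$ is any Hermitian trigonometric polynomial of bounded norm. This includes weakly damped wave problems with non-separable stencils, for which $\det f_0$ vanishes on a hypersurface, possibly with singular points. Since $\|T_n^{-1}(f)\|\le\nu^2$, Theorem \ref{main}(i) gives nearly linear cost for every fixed $k\ge2$.
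\end{Case}

\begin{Case}
Consider Tikhonov deconvolution with zero boundary conditions and an arbitrary kernel of fixed support, normalized by $\|f\|_{L^\infty}\le1$. The matrix $T_n(f)$ may be singular, but we can always take $\kappa=1/\eta$. The cost is nearly linear for every fixed $k\ge2$ when the regularization parameter satisfies $\nu^{-4}\le\eta^2\le1$. For $k=2$ it is nearly linear whenever $1/\eta$ is polynomially bounded.
\end{Case}

We close with the limits of these results. The omitted powers of the logarithm are large, and we report no numerical experiments. The methods are nearly optimal, rather than optimal in the strict sense of \cite{DGMSS}. For $k\ge3$ and $\kappa$ much larger than $n_1n_2$, we do not know whether a nearly linear cost is possible for all band symbols.

\begin{thebibliography}{99}\small

\bibitem{Ahmad} Z. Ahmad, R. Chowdhury, R. Das, P. Ganapathi, A. Gregory, Y. Zhu, \emph{Fast stencil computations using fast Fourier transforms}, arXiv:2105.06676 (2021).

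\bibitem{AQRY} Z. Allen-Zhu, Z. Qu, P. Richt\'arik, Y. Yuan, \emph{Even faster accelerated coordinate descent using non-uniform sampling}, Proc. ICML (2016).

\bibitem{BM} D. A. Bini, B. Meini, \emph{Solving block-banded block Toeplitz systems with banded Toeplitz blocks}, Proc. SPIE 3807 (1999).

\bibitem{BL} A. Brandt, I. Livshits, \emph{Wave-ray multigrid method for standing wave equations}, Electron. Trans. Numer. Anal. 6 (1997), 162--181.

\bibitem{BDGG} B. L. Buzbee, F. W. Dorr, J. A. George, G. H. Golub, \emph{The direct solution of the discrete Poisson equation on irregular regions}, SIAM J. Numer. Anal. 8 (1971), 722--736.

\bibitem{Chan} R. H. Chan, \emph{Toeplitz preconditioners for Toeplitz systems with nonnegative generating functions}, IMA J. Numer. Anal. 11 (1991), 333--345.

\bibitem{DGM} I. Daubechies, A. Grossmann, Y. Meyer, \emph{Painless nonorthogonal expansions}, J. Math. Phys. 27 (1986), 1271--1283.

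\bibitem{Dixon} J. D. Dixon, \emph{Exact solution of linear equations using $p$-adic expansions}, Numer. Math. 40 (1982), 137--141.

\bibitem{DFFSS} M. Donatelli, P. Ferrari, I. Furci, S. Serra-Capizzano, D. Sesana, \emph{Multigrid methods for block-Toeplitz linear systems: convergence analysis and applications}, arXiv:1910.13792 (2019).

\bibitem{DGMSS} M. Donatelli, C. Garoni, M. Mazza, S. Serra-Capizzano, D. Sesana, \emph{Spectral behavior of preconditioned non-Hermitian multilevel block Toeplitz matrices with matrix-valued symbol}, arXiv:1404.7101 (2014).

\bibitem{Higham} N. J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, 2002.

\bibitem{HLSKS} S. Y. Hon, C. Li, R. L. Sormani, R. Krause, S. Serra-Capizzano, \emph{Symbol-based multilevel block $\tau$ preconditioners for multilevel block Toeplitz systems: GLT-based analysis and applications}, arXiv:2409.20363 (2024).

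\bibitem{HST} T. Huckle, S. Serra-Capizzano, C. Tablino-Possio, \emph{Preconditioning strategies for non-Hermitian Toeplitz linear systems}, Numer. Linear Algebra Appl. 12 (2005), 211--220.

\bibitem{IM} A. Israel, A. Mayeli, \emph{On the eigenvalue distribution of spatio-spectral limiting operators in higher dimensions}, Appl. Comput. Harmon. Anal. 70 (2024).

\bibitem{Kelner} J. A. Kelner, \emph{Solving linear systems in $\widetilde O(mn\log\frac\kappa\epsilon)$ bit operations}, arXiv:2609.38101 (2026).

\bibitem{LS} Y. T. Lee, A. Sidford, \emph{Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems}, Proc. FOCS (2013).

\bibitem{LRT} R. J. Lipton, D. J. Rose, R. E. Tarjan, \emph{Generalized nested dissection}, SIAM J. Numer. Anal. 16 (1979), 346--358.

\bibitem{NS} Yu. Nesterov, S. U. Stich, \emph{Efficiency of the accelerated coordinate descent method on structured optimization problems}, SIAM J. Optim. 27 (2017), 110--123.

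\bibitem{Nie} Z. Nie, \emph{Matrix anti-concentration inequalities with applications}, arXiv:2111.05553 (2021).

\bibitem{NSV} D. Noutsos, S. Serra-Capizzano, P. Vassalos, \emph{Matrix algebra preconditioners for multilevel Toeplitz systems do not insure optimal convergence rate}, Theoret. Comput. Sci. 315 (2004), 557--579.

\bibitem{PV} R. Peng, S. Vempala, \emph{Solving sparse linear systems faster than matrix multiplication}, Proc. SODA (2021).

\bibitem{Pestana} J. Pestana, \emph{Preconditioners for symmetrized Toeplitz and multilevel Toeplitz matrices}, arXiv:1812.02479 (2018).

\bibitem{CR} \emph{R\'esolution rapide des syst\`emes de Toeplitz bande par blocs de Toeplitz bandes}, C. R. Math. 348 (2010), 1221--1224, doi:10.1016/j.crma.2010.10.009.

\bibitem{WP} X. Wang, V. Y. Pan, \emph{Acceleration of Euclidean algorithm and rational number reconstruction}, SIAM J. Comput. 32 (2003), 548--556.

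\end{thebibliography}

\end{document}
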